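# Nearly Tight Conditional Lower Bounds for Norm Maximization in the Unit Cube and 0-1 Polynomial Programming with Growing Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximum of $\|x\|_p^p$ over a polytope in $[0,1]^n$ can be approximated within $n^{1-1/p}$ by linear programming. We give conditional lower bounds showing that little more is possible when $p$ grows with $n$.

Let $0<\epsilon<1$. Unless $\mathbb{NP}$ has bounded-error quasi-polynomial algorithms, the ratio $n^{1-1/p}/2^{(\log n)^\epsilon}$ cannot be achieved for $p\ge(\log n)^\epsilon$, even in quasi-polynomial time. Under randomized Gap-ETH, the ratio $n^{1-(1+\epsilon)/p}$ cannot be achieved in polynomial time if $p\to\infty$ and $p\le\log n/(\log\log n)^2$. Both bounds also hold for polynomial programming with at most $n$ monomials of degree at most $p$ and a guaranteed 0-1-maximizer. For $p=\log n$, the case studied by Brieden and Gritzmann, the first bound goes beyond what their reduction from the stable set problem can give.

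## 1 Introduction and main results

Let $P\subset[0,1]^n$ be a nonempty $\mathcal H$-polytope, i.e. a polytope given by rational linear inequalities. The maxima of $\|x\|_1$ and $\|x\|_\infty$ over $P$ can be found by linear programming, and together they determine $\max_{x\in P}\|x\|_p^p$ up to a factor $n^{1-1/p}$. Brieden and Gritzmann [BG03] used this ratio to bound the geometric rank of tractable relaxations of stable set polytopes from below. They also showed that, for $p\ge\log n-O(1)$, approximating the maximum is at least as hard as approximating the stability number of an $n$-vertex graph.

We ask how far these two results can be improved. The answer is that the hardness bound can be raised, and extended to much smaller $p$, until it nearly meets the ratio $n^{1-1/p}$.

Throughout, $\log$ is the binary logarithm and $\gamma:\mathbb N\to\mathbb N$ is computable in time polynomial in $n$. We consider two problems.

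**$\gamma$-NormMax.** Given a nonempty $\mathcal H$-polytope $P\subset[0,1]^n$, compute $\max_{x\in P}\|x\|_p^p$ for $p=\gamma(n)$.

**$\gamma$-PolyProg.** Given an $\mathcal H$-polytope $P\subset[0,1]^n$ and at most $n$ sets $S_j\subset\{1,\dots,n\}$ of size at most $\gamma(n)$, compute the maximum of $\sum_j\prod_{i\in S_j}x_i$ over $P$. It is promised that some maximizer is a 0-1-point.

These are restrictions of the problems $\gamma$-NormMax and 0-1-PolyProg of [BG03], so our lower bounds apply to those as well. A *$\lambda$-approximation* returns a number between $\mathrm{OPT}/\lambda$ and $\mathrm{OPT}$.

As usual, $\mathbb{BPTIME}$ refers to randomized algorithms with bounded error. *Randomized Gap-ETH* [Din16, MR17, CCK+17] asserts that there are constants $\rho,\zeta_0>0$ with the following property. No such algorithm with running time $O(2^{\zeta_0N})$ distinguishes satisfiable 3-CNF formulas with $N$ variables and $O(N)$ clauses from those in which every assignment violates at least a fraction $\rho$ of the clauses.

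For $\gamma(n)\ge\log n-O(1)$, [BG03] derived the bounds $n^{1-\epsilon}$ and $n^{1-O(1/\sqrt{\log\log n})}$ from [Hås99] and [EH00]. Later work on stable sets carries over through their reduction. Thus $n^{1-\epsilon}$ is $\mathbb{NP}$-hard by [Zuc07]. By [KP06], the ratio $n/2^{(\log n)^{3/4+\epsilon}}$ is out of reach unless $\mathbb{NP}\subset\mathbb{BPTIME}(2^{(\log n)^{O(1)}})$. This is the strongest published bound that we know of. For fixed exponents and related quadratic problems see [FL92, BR95, Bri02, KKW13, Bha26].

Our first result treats three hypotheses at once.

**Theorem 1.1.** *Let $0<\epsilon<1$, and let $\varphi$ and $T$ be one of the following pairs.*

1. *$\varphi(n)=\epsilon\log n/(\log\log n)^{3/2}$ and $T(n)=2^{O(\log n(\log\log n)^{3/2})}$;*
2. *$\varphi(n)=(\log n)^\epsilon$ and $T(n)=2^{(\log n)^{O(1)}}$;*
3. *$\varphi(n)=(\log\log n)^{1+\epsilon}$ and $T(n)=2^{n^{o(1)}}$.*

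*Suppose that $\gamma(n)\ge\varphi(n)$ for all large $n$. Unless $\mathbb{NP}\subset\mathbb{BPTIME}(T)$, neither $\gamma$-NormMax nor $\gamma$-PolyProg has a polynomial-time approximation with ratio*

$$n^{1-1/\gamma(n)}\big/2^{\varphi(n)}.$$

*In cases 2 and 3 this extends to quasi-polynomial time. For $\gamma$-PolyProg it holds even if the objective is convex on $P$.*

Case 1 uses the bounded-error form of the hypothesis in [BG03] and replaces $\sqrt{\log\log n}$ in their bound by $(\log\log n)^{3/2}$. Case 2, applied with $\epsilon/2$, gives the following corollary.

**Corollary 1.2.** *Let $0<\epsilon<1$ and assume $\mathbb{NP}\not\subset\mathbb{BPTIME}(2^{(\log n)^{O(1)}})$. Then neither problem has a quasi-polynomial-time approximation with ratio*

- *$n/2^{(\log n)^\epsilon}$, if $\gamma(n)\ge\log n-O(1)$;*
- *$n^{1-(1+\epsilon)/\gamma(n)}$, if $(\log n)^\epsilon\le\gamma(n)\le(\log n)^{1-\epsilon}$.*

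Lovett [Lov26] approximates the stability number within $n/2^{\Omega((\log n)^{1/3})}$ in quasi-polynomial time. So for $\epsilon<1/3$ the first statement is false for stable sets. Under the stated hypothesis, the ratio-preserving reduction of [BG03] therefore has no converse.

Under a stronger hypothesis, the second statement extends to exponents that grow arbitrarily slowly.

**Theorem 1.3.** *Assume randomized Gap-ETH. Let $\epsilon>0$, let $\gamma(n)\to\infty$, and let $\gamma(n)\le\log n/(\log\log n)^2$ for all large $n$. Then neither $\gamma$-NormMax nor $\gamma$-PolyProg, even with an objective convex on $P$, has a polynomial-time $n^{1-(1+\epsilon)/\gamma(n)}$-approximation.*

For comparison we record the upper bound. Its first part is essentially [BG03, Lemmas 4.1 and 4.2].

**Proposition 1.4.** *If $\gamma$ is polynomially bounded, then $\gamma$-NormMax and $\gamma$-PolyProg have polynomial-time $n^{1-1/\gamma(n)}$-approximations.*

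Our lower bounds do not cover bounded $\gamma$.

The idea of the construction is as follows. Each coordinate of the objective tests whether a randomly signed sum, evaluated at a witness, deviates from zero by $\sqrt{2k}$ standard deviations. A true witness passes with probability about $e^{-k}$. The $2k$th moment bounds this probability almost without loss, and it is a linear function on a suitable lifted polytope. If there is no witness, this bound keeps almost all coordinates below roughly $e^{-k}\approx n^{-1/p}$. The lower moments control the exceptional coordinates, one scale at a time.

Several ingredients are known. Encoding a proof system by a polytope of probability vectors goes back to [FL92, BR95], and our lift is of Sherali–Adams type [SA90]. Linearized moments are standard in work on hierarchies; see e.g. [BBH+12]. Random sampling of tests appears in [BS92], and random blocks of clauses are used in [CCK+17].

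## 2 Label polytopes and their moments

A *label polytope of format $(M,s)$* is a possibly empty $\mathcal H$-polytope $X=\{x:Hx\le h\}$ together with linear forms $\pi_{v,\alpha}$, indexed by

$$(v,\alpha)\in\Omega=\{1,\dots,M\}\times\{1,\dots,s\}.$$

We require that the presentation includes the bounds $0\le x_i\le1$, that the forms have 0-1-coefficients, and that $\pi_v(x)=(\pi_{v,\alpha}(x))_\alpha$ is a probability vector for all $v$ and all $x\in X$. The encoding length of these data is denoted by $\langle X\rangle$. We call $X$ *$\eta$-flat* if

$$\sum_{v=1}^M\|\pi_v(x)\|_2^2\le\eta M\qquad\text{for all }x\in X.$$

A *partial labeling* is a set $A\subset\Omega$ whose elements have distinct first components. At a 0-1-point $x^*\in X$ every $\pi_v(x^*)$ is a unit vector, so $x^*$ determines a labeling $A^*$ with $|A^*|=M$.

Let $D_i$ be the number of partial labelings of size at most $i$. For every $K\ge1$,

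$$D_i\le K^i\sum_A K^{-|A|}=K^i(1+s/K)^M\le K^ie^{Ms/K}.\tag{1}$$

For $\ell\le M$, the *lift* $X^{(\ell)}$ has a variable $\mu_A\in[0,1]$ for each partial labeling with $|A|\le\ell$, and a vector of variables $x^A$ for each one with $|A|<\ell$. Its constraints are $\mu_\emptyset=1$ and, for $|A|<\ell$,

$$Hx^A\le\mu_Ah,\qquad \mu_{A\cup\{(v,\alpha)\}}=\pi_{v,\alpha}(x^A)\quad\text{whenever $v$ does not occur in }A.$$

**Lemma 2.1.**

1. *If $X$ has a 0-1-point with labeling $A^*$, then $X^{(\ell)}$ has a 0-1-point with $\mu^*_A=1$ precisely for $A\subset A^*$.*
2. *At every point of $X^{(\ell)}$, the numbers $\mu_A$ for the labelings $A$ of a fixed set of at most $\ell$ indices sum to $1$.*
3. *If $X$ is $\eta$-flat, then $\sum_{|A|=i}\mu_A^2\le(\eta M)^i/i!$ on $X^{(\ell)}$ for all $i\le\ell$.*

*Proof.* For the first part take $x^A=\mu_A^*x^*$.

At any point of the lift, either $\mu_A=0$ and $x^A=0$, or $x^A/\mu_A\in X$. Hence $\sum_\alpha\mu_{A\cup\{(v,\alpha)\}}=\mu_A$, which gives the second part by induction.

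If $X$ is $\eta$-flat, the same alternative gives $\sum_{v,\alpha}\mu_{A\cup\{(v,\alpha)\}}^2\le\eta M\mu_A^2$, where $v$ ranges over the indices not occurring in $A$. Sum this over $|A|=i-1$. Each labeling of size $i$ is counted $i$ times, and the third part follows by induction. □

Now fix $k$ with $2k\le M$. For $1\le j\le k$ and signs $\sigma_v\in\{-1,1\}$, expand

$$(\sigma_1+\dots+\sigma_M)^{2j}=\sum_{U\subset\{1,\dots,M\}}c_{j,|U|}\prod_{v\in U}\sigma_v.$$

The integers $c_{j,i}\ge0$ vanish unless $i$ is even and $i\le2j$. By symmetry they can be computed in time polynomial in $M$, multiplying in one factor at a time. For $f\in\{-1,1\}^\Omega$ define a linear function on $X^{(2k)}$ by

$$L_j(f,\mu)=(2kM)^{-j}\sum_{|A|\le2j}c_{j,|A|}\,\mu_A\prod_{\omega\in A}f(\omega).$$

At the 0-1-point of Lemma 2.1 we have

$$L_j(f,\mu^*)=\left(\frac{S(f)^2}{2kM}\right)^j,\qquad\text{where } S(f)=\sum_{\omega\in A^*}f(\omega).\tag{2}$$

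**Lemma 2.2.** *For $1\le j\le k$ and $0\le i\le j$,*

$$(2kM)^{-j}c_{j,2i}\le\sqrt2\,e^{-j}(j/k)^j(2j/M)^i.$$

*Proof.* The number $c_{j,2i}$ counts the words of length $2j$ over $M$ letters in which exactly $2i$ prescribed letters occur an odd number of times. Every such word arises by choosing one position for each prescribed letter, pairing the other positions, and choosing a letter for each pair. So

$$c_{j,2i}\le\frac{(2j)!}{2^{j-i}(j-i)!}M^{j-i}\le\frac{(2j)!}{2^jj!}(2j)^iM^{j-i}.$$

By Stirling's bounds, $(2j)!/(2^jj!)\le\sqrt2\,(2j/e)^j$. □

In the next two lemmas, $0<\delta\le1/2$ and $\tau_j=e^{-(1-\delta)j}$.

**Lemma 2.3.** *Let $k\le\ln n$, and let $X$ be $\eta$-flat with $24\eta\ln n\le\delta^2k$. Then for every point of $X^{(2k)}$, every $j\le k$ and uniformly random $f$,*

$$\Pr\big[L_j(f,\mu)>\sqrt2\,\tau_j\big]\le n^{-3}.$$

*Proof.* For a function $g$ of $f$ write $\|g\|_{(m)}=(\mathbb E|g|^m)^{1/m}$. We use the hypercontractive inequality [O'D14, Theorem 9.21]: if $g$ has degree at most $d$ and $m\ge2$, then $\|g\|_{(m)}\le(m-1)^{d/2}\|g\|_{(2)}$.

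Set $m=6\ln n/(\delta j)\ge2$, and let $g_i$ be the part of $L_j(\cdot,\mu)$ of degree $2i$. Distinct monomials are orthonormal, and $(2i)!\ge(i!)^2$. So Lemmas 2.1 and 2.2 give

$$\|g_i\|_{(2)}\le\sqrt2\,e^{-j}(j/k)^j\,\frac{(2j\eta)^i}{i!}.$$

Since $(j/k)^j\le(j/k)^i$ and $2\eta mj^2/k\le\delta j/2$, we obtain

$$\|L_j\|_{(m)}\le\sum_{i=0}^jm^i\|g_i\|_{(2)}\le\sqrt2\,e^{-j}\sum_{i=0}^j\frac{(\delta j/2)^i}{i!}\le\sqrt2\,\tau_j\,e^{-\delta j/2}.$$

Markov's inequality bounds the probability by $e^{-\delta jm/2}=n^{-3}$. □

**Lemma 2.4.** *In addition to the assumptions of Lemma 2.3, let $r\le n$ and $D_{2k}\le n$. Choose $f_1,\dots,f_r$ independently and uniformly. With probability at least $1-k/n$, the following holds for all points of $X^{(2k)}$ and all $j\le k$: fewer than $D_{2j}$ indices $u$ satisfy $L_j(f_u,\mu)>3\tau_j$.*

*Proof.* Fix $j$ and write $D=D_{2j}$. The function $L_j$ depends only on the projection $(\mu_A)_{|A|\le2j}\in[0,1]^D$. Divide this cube into $D^D$ cells of side $1/D$. For each cell met by the projection of $X^{(2k)}$, fix a point of $X^{(2k)}$ that projects into it.

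By Lemma 2.3, the probability that one of these points has $D$ indices $u$ with $L_j(f_u,\mu)>\sqrt2\,\tau_j$ is at most

$$D^Dr^Dn^{-3D}\le1/n.$$

By Lemma 2.2, all coefficients of $L_j(f,\cdot)$ have absolute value at most $\sqrt2\,\tau_j$. So its values on a cell differ by at most $\sqrt2\,\tau_j$. As $2\sqrt2<3$, a union bound over $j$ completes the proof. □

## 3 Reducing flatness to norm maximization and polynomial programming

Both main theorems rest on the following reduction.

**Theorem 3.1.** *Let $X$ be a label polytope of format $(M,s)$, and let $n$, $p$, $K$ and $1/\delta$ be integers that are at least $2$. Put $Z=3^{\lceil Ms/K\rceil}$ and suppose that*

$$100\log K\le p\le\log n,\qquad Z\langle X\rangle\le n^{1/10},\qquad M\ge(\log n)/\delta.\tag{3}$$

*Set*

$$\beta_0=2ZK^{10},\qquad \Gamma=\frac{n^{1-(1+4\delta)/p}}{10^8\,pMZK^{10}}.$$

*If $\gamma(n)\ge p$, then instances of $\gamma$-NormMax and of $\gamma$-PolyProg in dimension $n$, with objectives convex on the feasible region, can be constructed in randomized time polynomial in $n$. In each of the following cases, with probability at least $9/10$, the promise of $\gamma$-PolyProg holds and both optima are*

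- *greater than $\Gamma(\beta_0+1)$, if $X$ contains a 0-1-point;*
- *at most $\beta_0+1$, if $X$ is $\delta^2/(24p)$-flat.*

*In particular, an approximation with ratio at most $\Gamma$ distinguishes the two cases.*

*Proof.* Let $r=\lfloor n/(2p)\rfloor$ and $\beta=10^{-7}n^{1-(1+4\delta)/p}/(pM)$. Choose integers $k$ and $\beta_1$ with

$$5\le k-(1+2\delta)\frac{\ln n}{p}\le7,\qquad \beta\le\beta_1\le2\beta.$$

Conditions (3) give $\log n\ge p\ge100$, $K\le n^{0.01}$ and $M\le n^{0.1}$. Hence

$$k\le\frac{\log n}{10}\le\frac{\delta M}{10},\qquad K^{2k}\le K^{14}n^{4(\ln K)/p}\le n^{0.18},\qquad \beta_0\le2n^{0.2}<n^{1/2}\le\beta.$$

By (1) we have $D_i\le ZK^i$. So $X^{(2k)}$ has $d\le2n^{0.28}$ variables and can be written down in time polynomial in $n$.

Choose $f_1,\dots,f_r\in\{-1,1\}^\Omega$ independently and uniformly. Let $R$ be the polytope in $[0,1]^r\times X^{(2k)}$, with first coordinates $y_1,\dots,y_r$, defined by

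$$y_u\le L_j(f_u,\mu)\quad(1\le u\le r,\ 1\le j\le k),\qquad\sum_{u=1}^r y_u\le\beta_1.$$

We first study $F=\sum_uy_u^p$ on $R$.

*Suppose that $X$ contains a 0-1-point.* Then $S(f)$ in (2) is a sum of $M$ independent signs. Let $\theta M$ be the least integer that is at least $\sqrt{2kM}$ and has the parity of $M$. The entropy bound for binomial coefficients gives

$$\Pr[S=\theta M]\ge\frac{e^{-MI(\theta)}}{M+1},\qquad I(\theta)=\sum_{i\ge1}\frac{\theta^{2i}}{2i(2i-1)}\le\frac{\theta^2}2+\theta^4.$$

From $\theta M\le\sqrt{2kM}+2$ and $k\le\delta M/10$ we get $M\theta^2\le2k+2$ and $M\theta^4\le9k^2/M\le\delta k$. Therefore

$$\Pr[S^2\ge2kM]\ge\frac{e^{-(1+\delta)k-1}}{2M}\ge\frac{e^{-12}\,n^{-(1+4\delta)/p}}{2M}.$$

Since $r\ge n/(4p)$, the expected number of $u$ with $S(f_u)^2\ge2kM$ is at least $4\beta\ge2\beta_1$. By Chebyshev's inequality, there are at least $\beta_1$ such indices with probability at least $1-n^{-1/2}$.

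Put $y_u=1$ for exactly $\beta_1$ of them and $y_u=0$ otherwise. By (2), all $L_j(f_u,\mu^*)$ are nonnegative, and they are at least $1$ where $y_u=1$. This gives a 0-1-point of $R$ with $F=\beta_1$. It is a maximizer, because $F\le\sum_uy_u\le\beta_1$ on $R$.

*Suppose that $X$ is $\delta^2/(24p)$-flat.* Lemma 2.4 applies, since $(\ln n)/p\le k\le\ln n$. So, with probability at least $1-k/n$, every point of $R$ has fewer than $ZK^{2j}$ coordinates $y_u>3\tau_j$, for each $j\le k$.

For $j\ge5$ we have $3\tau_j\le e^{-j/4}$, and thus $(3\tau_j)^p\le(2K^3)^{-j}$ by (3). Moreover $(3\tau_k)^p\le1/n$, because $(1-\delta)(1+2\delta)\ge1$ and $3e^{-5/2}<1$. Sorting the coordinates by the thresholds $3\tau_5>\dots>3\tau_k$ yields

$$F\le ZK^{10}+\sum_{j=5}^{k-1}ZK^{2j+2}(2K^3)^{-j}+\frac rn\le ZK^{10}+Z+1\le\beta_0.$$

It remains to put the instances into the required form. Write $R=\{z:Gz\le g\}$, including the bounds $0\le z_i\le1$. Let $z^0$ be a 0-1-vector with exactly $\beta_0$ ones, all among the $y$-coordinates. Set

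$$P=\{(z,\xi):0\le\xi\le1,\ G(z-\xi z^0)\le(1-\xi)g\}.$$

This is the convex hull of $R\times\{0\}$ and $(z^0,1)$, also when $R$ is empty. As $F$ is convex, its maximum over $P$ is $\beta_1$ in the first case and $\beta_0$ in the second. In both cases it is attained at a 0-1-point. Note that $\beta_1>\Gamma(\beta_0+1)$.

For $\gamma$-PolyProg we proceed as in [BG03]: take $p$ copies of each $y_u$, constrain them to be equal, and replace $y_u^p$ by their product. This uses $pr+d+1\le n$ variables.

For $\gamma$-NormMax, scale the $d+1$ coordinates other than the $y_u$ by $1/n$. Together they then contribute at most $1$ to the objective. Raising the exponent from $p$ to $\gamma(n)$ does not increase any term and does not change the terms with $y_u=1$.

Finally, pad both instances to dimension $n$ with coordinates fixed at zero. □

## 4 Flat label polytopes from unsatisfiable formulas

Consider $M$ constraints on variables with values in a finite alphabet $\Sigma$, each involving at most $q$ variables. Their *basic polytope* has as coordinates a probability vector $\nu_i$ on $\Sigma$ for each variable, and a probability vector $\pi_v$ on the satisfying local assignments of each constraint $v$. We require the marginal of $\pi_v$ on each of its variables $i$ to be $\nu_i$.

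This is a label polytope of format $(M,|\Sigma|^q)$, where unused labels receive the zero form. It contains a 0-1-point if the constraints are simultaneously satisfiable.

**Lemma 4.1.** *If no assignment satisfies more than $\sigma M$ constraints, then the basic polytope is $\sigma^{1/q}$-flat.*

*Proof.* Take a point of the polytope and let $a_v$ be the largest entry of $\pi_v$. Draw the variables independently according to the $\nu_i$. The most likely local assignment of $v$ then appears with probability at least $a_v^q$, so $\sum_va_v^q\le\sigma M$. Hölder's inequality gives

$$\sum_v\|\pi_v\|_2^2\le\sum_va_v\le\sigma^{1/q}M.\qquad\square$$

We use the following PCP theorem of [DFK+11]; see also [DHK15, Theorem 1.5]. For every $0<\epsilon'<1$ there are a constant $q$ and a polynomial-time reduction from 3-CNF formulas of size $N$ to systems of constraints on at most $q$ variables each, over an alphabet of polynomial size. Satisfiable formulas give satisfiable systems. For unsatisfiable formulas, at most a fraction $2^{-(\log N)^{1-\epsilon'}}$ of the constraints can be satisfied.

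*Proof of Theorem 1.1.* Apply this theorem with $\epsilon'=\epsilon/3$ to a formula of large size $N$. Repeat each constraint $N$ times, and let $X$ be the basic polytope. There is a constant $c\in\mathbb N$ such that $K=N^c$ bounds both $\langle X\rangle$ and $Ms$. Thus $M\ge N$ and $Z=3$.

Let $n\ge N$ be the least power of two with $\varphi(n)\ge100\log K$. In the three cases, $\log n$ is respectively

$$O(\log N(\log\log N)^{3/2}),\qquad O((\log N)^{1/\epsilon}),\qquad 2^{O((\log N)^{1/(1+\epsilon)})}.$$

In each case $\log\log n=O((\log N)^{1-\epsilon/2})$, and in particular $\log n=N^{o(1)}$.

Set $p=\min\{\gamma(n),\log n\}\ge\varphi(n)$ and $\delta=1/\log n$. Then (3) holds. If the formula is unsatisfiable, Lemma 4.1 shows that $X$ is $\eta$-flat with

$$\eta=2^{-(\log N)^{1-\epsilon/3}/q}\le\frac1{24(\log n)^3}\le\frac{\delta^2}{24p}.$$

So Theorem 3.1 applies. We have $n^{4\delta/p}\le2$ and $n^{1-1/\gamma(n)}\le2n^{1-1/p}$. Hence, for large $N$,

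$$\Gamma\ge\frac{n^{1-1/p}}{K^{12}}\ge\frac{n^{1-1/\gamma(n)}}{2^{\varphi(n)}}.$$

An approximation with the stated ratio therefore decides satisfiability with bounded error. (We stop it at its time bound in case the promise fails.)

Time polynomial in $n$ is of the form $T(N)$. In cases 2 and 3, so is time quasi-polynomial in $n$. Each of the three forms is preserved when $N$ is replaced by a polynomial in $N$, so $\mathbb{NP}\subset\mathbb{BPTIME}(T)$. □

For slowly growing $p$, conditions (3) force $K$ to be small, so $Ms$ must be nearly linear in $\log n$. The next lemma achieves this by admitting subexponentially many auxiliary variables.

**Lemma 4.2.** *Fix $0<\rho<1$. Let $\Phi$ be a 3-CNF formula with $N$ variables and $O(N)$ clauses, and let $t\le N^{1/3}$ be a sufficiently large integer. In randomized time $2^{O(N/t)}$ one can construct a label polytope $X$ of format $(M,s)$ with*

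$$M\ge2^tN,\qquad Ms\le2^{O(t\log t)}N,\qquad\langle X\rangle\le2^{O(N/t)}.$$

*If $\Phi$ is satisfiable, then $X$ contains a 0-1-point. If every assignment violates at least a fraction $\rho$ of the clauses, then $X$ is $(3/4)^t$-flat with probability $1-2^{-\Omega(N)}$.*

*Proof.* Put $w=\lceil N/t^2\rceil$ and $\kappa=10\lceil2t^2/\rho\rceil$. Draw $\kappa$ blocks of $w$ clauses each, all independently and uniformly. Regard each block as one constraint, and let $X_0$ be the basic polytope, of format $(\kappa,8^w)$.

In the second case, the probability that some assignment satisfies $\kappa/10$ blocks is at most

$$2^N2^\kappa e^{-\rho w\kappa/10}\le2^{N+\kappa}e^{-2N}=2^{-\Omega(N)}.$$

Suppose that no assignment does. Given a point of $X_0$, assign to each variable a most likely value under $\nu_i$. This assignment satisfies every block $v$ for which $\pi_v$ has an entry greater than $1/2$. Hence $\sum_v\|\pi_v\|_2^2\le\kappa/10+\kappa/2$, so $X_0$ is $0.6$-flat.

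Let $X=X_0^{(t)}$. By Lemma 2.1, it contains a 0-1-point if $\Phi$ is satisfiable. For each $t$-set $U$ of blocks, the $\mu_A$ with $A$ a labeling of $U$ form a probability vector $\mu^U$ with $8^{wt}$ entries. Since $\binom\kappa t\ge(0.9\kappa)^t/t!$, the same lemma shows that in the second case the average of $\|\mu^U\|_2^2$ over $U$ is at most $(2/3)^t$.

We now shrink the alphabet. Put $s=2^t$, and assign to each of the $8^{wt}$ labels an independent random word of length $sN$ over $\{1,\dots,s\}$. By Chernoff's bound, two words agree in more than $2N$ positions with probability at most $e^{-N/3}$. There are only $2^{O(N/t)}$ pairs. So, for large $t$, no pair does so with probability $1-2^{-\Omega(N)}$.

For a $t$-set $U$, a position $i$ and a letter $\alpha$, let $\pi_{(U,i),\alpha}$ be the sum of those entries of $\mu^U$ whose word has $\alpha$ in position $i$. These forms make $X$ a label polytope with $M=\binom\kappa t sN$.

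Now $\|\pi_{(U,i)}\|_2^2$ is the probability that the words of two independent samples from $\mu^U$ agree in position $i$. Its average over $i$ is therefore at most $\|\mu^U\|_2^2+2/s$. Flatness follows from $(2/3)^t+2^{1-t}\le(3/4)^t$.

The size bounds hold because $\kappa=O(t^2)$ and $t\log t=O(N/t)$. □

*Proof of Theorem 1.3.* Suppose that such an approximation exists. Fix a small rational $\zeta>0$, and fix $\delta\le\min\{1/2,\epsilon/8\}$ with $1/\delta\in\mathbb N$. Given a Gap-ETH instance with $N$ variables, set

$$n=2^{\lceil\zeta N\rceil},\qquad p=\gamma(n),\qquad t=\lceil5\log p\rceil,\qquad K=2^{\lceil t^{3/2}\rceil},$$

and take $X$ from Lemma 4.2. As $N\to\infty$, both $p$ and $t$ tend to infinity, while $t=O(\log N)$. So for large $N$,

$$100\log K\le p,\qquad (3/4)^t\le p^{-2}\le\frac{\delta^2}{24p},\qquad\frac{Ms}K\le\frac N{p^2}.$$

Write $\Lambda=(\log n)/p$, so that $\Lambda\ge(\log\log n)^2$. Then $\log Z=O(1+N/p^2)=o(\Lambda)$. The numbers $\log K$, $\log M$ and $\log p$ are $O((\log\log n)^{3/2})$, hence also $o(\Lambda)$. Further, $\langle X\rangle=n^{o(1)}$ and $M\ge2^tN\ge(\log n)/\delta$.

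Thus (3) holds, and

$$\Gamma=n^{1-(1+4\delta+o(1))/p}\ge n^{1-(1+\epsilon)/p}.$$

By Theorem 3.1, the Gap-ETH instance can be decided with bounded error in time $O(n^{c'})$, where $c'$ does not depend on $\zeta$. For $\zeta<\zeta_0/c'$ this contradicts the hypothesis. □

## 5 The upper bound

*Proof of Proposition 1.4.* Let $p=\gamma(n)$.

For $\gamma$-NormMax, compute $a=\max_P\|x\|_\infty$ and $W=\max_P\|x\|_1$ by linear programming, and return $\omega=\max\{a^p,W^p/n^{p-1}\}$. Hölder's inequality gives $\omega\le\mathrm{OPT}$. On the other hand,

$$\mathrm{OPT}\le a^{p-1}W\le\omega^{1-1/p}\cdot n^{1-1/p}\omega^{1/p}=n^{1-1/p}\omega.$$

For $\gamma$-PolyProg, first test by linear programming whether some monomial takes the value $1$ on $P$. If none does, the promise gives $\mathrm{OPT}=0$.

Otherwise let $W$ be the maximum of $\sum_jw_j$ subject to $x\in P$, $0\le w_j\le1$, and $w_j\le x_i$ for $i\in S_j$. Clearly $\mathrm{OPT}\le W$. At an optimal solution of this linear program, the polynomial has value at least $\sum_jw_j^p\ge W^p/n^{p-1}$. Hence $\omega=\max\{1,W^p/n^{p-1}\}$ satisfies

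$$\omega\le\mathrm{OPT}\le W\le n^{1-1/p}\omega^{1/p}\le n^{1-1/p}\omega.\qquad\square$$
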